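\documentclass[journal,transmag,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\def\F{{\mathbf{F}}}
\def\E{{\mathbf{E}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}

\begin{document}

\title{On the List Size of Rank Metric Codes Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We prove lower bounds on the list size of arbitrary rank metric codes. Consider codes in $\F_q^{m\times n}$, where $n\to\infty$ and $n/m\to b\in(0,1]$, that are list decodable from a fraction $\rho$ of rank errors with list size $L$, at a rate within $\epsilon$ of the capacity $(1-\rho)(1-b\rho)$. To our knowledge, it was not known for any $b>0$ and any $\rho$ that $L$ must tend to infinity as $\epsilon\to0$. Firstly, we prove that it must for every $b$ and every $\rho>1/2$. The bound is $L\geq\log_2\log_2(1/\epsilon)-O(1)$ in general. It improves to $L\geq(\frac12-o(1))\log_2(1/\epsilon)$ when $b\rho>1/2$, which includes square matrices at every radius $\rho>1/2$. This is a rank metric counterpart of Blinovsky's theorem. Secondly, for average-radius list decoding we show that the optimal list size is $\Theta(1/\epsilon)$ for every $b$ and every $0<\rho<1$. The results assume no linearity and are uniform in $q$. Ordinary list decoding with $\rho\leq1/2$ remains open.
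\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
A rank metric code is a set of $m\times n$ matrices over a finite field, and an error is measured by its rank. The theory goes back to Delsarte \cite{dels}, Gabidulin \cite{gabi} and Roth \cite{roth}, and it underlies error control in network coding \cite{skk}. In list decoding, the decoder may return up to $L$ codewords, and one wants to know how the rate $R$, the relative radius $\rho$ and the list size $L$ limit each other.

Let $n/m$ tend to $b\leq1$. Ding \cite{ding} showed that the capacity for list decoding is
$$R^*=R^*(\rho,b):=(1-\rho)(1-b\rho),$$
and ended her paper by asking for a lower bound on the list size. Her question was posed for random codes, and in that form it has been answered \cite{lw}. Here we study it for all codes. The basic issue is whether some family of codes can approach $R^*$ with a list size that does not depend on the gap to $R^*$.

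Random codes are a poor guide to this question, because algebraic codes can do much better in the rank metric. For square matrices and $\rho<1/2$, Gabidulin codes come within $\rho^2$ of capacity already with $L=1$. Moreover, the rank metric has no Johnson bound \cite{wach}, and the coordinate-by-coordinate averaging behind the classical converse theorems is not available.

\subsection{Known results}
Below, $\epsilon$ is the gap between the rate and the capacity.
\begin{itemize}
\item[(i)] In the Hamming metric, Blinovsky \cite{blin} proved that every binary code needs $L=\Omega(\log(1/\epsilon))$. Guruswami and Narayanan \cite{gn} gave another proof and obtained $\Omega(1/\sqrt\epsilon)$ for average-radius list decoding. Zhang and Shangguan \cite{zs} recently raised the average-radius bound to the optimal order $\Omega(1/\epsilon)$.
\item[(ii)] In the rank metric, uniformly random codes and random $\F_q$-linear codes have list size $O(1/\epsilon)$ \cite{ding,gr,lw}. Li and Wootters \cite{lw} showed that uniformly random codes need $\Omega(1/\epsilon)$. Very large lists are known for various Gabidulin codes \cite{wach,rw}. These lower bounds concern particular codes or ensembles.
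\item[(iii)] The generalized Singleton bound of Shangguan and Tamo \cite{st} also holds in the rank metric, where it gives $R\leq1-\frac{L+1}{L}\rho$ for codes of positive rate. Random Gabidulin codes approach it as $b\to0$, and there are lower bounds on $m$ for codes that meet or approach it \cite{gxyz24,gxyz25,yz}. For fixed $b>0$, however, this bound reads $\epsilon\geq\rho/L-b\rho(1-\rho)$, which is vacuous once $L\geq1/(b(1-\rho))$.
\end{itemize}
We know of no earlier result, for any $b>0$ and any $\rho$, which keeps all codes away from capacity at every fixed list size.

\subsection{Our results}
Let $R_L(\rho,b)$ be the largest asymptotic rate of $(\rho,L)$-list decodable rank metric codes. Let $\overline R_L(\rho,b)$ be the same quantity for average-radius list decoding. We prove the following for every $q$ and every $0<b\leq1$.
\begin{itemize}
\item[(i)] Firstly, if $1/2<\rho<1$, then $R_L(\rho,b)<R^*$ for every $L$. More precisely, put $\gamma=\min\{1-\rho,\rho-\frac12\}$. Then (Theorem \ref{thm:asym})
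\begin{itemize}
\item[(1)] if $b\rho>1/2$, we have $R^*-R_L(\rho,b)\geq\dfrac{b\gamma^2}{144(L+1)^24^L}$, so that $L=\Omega(\log(1/\epsilon))$;
\item[(2)] for every $b$, we have $R^*-R_L(\rho,b)\geq(b\gamma/200)^{2^{L+2}}$, so that $L=\Omega(\log\log(1/\epsilon))$.
\end{itemize}
Both follow from a bound at finite length (Theorem \ref{thm:finite}).
\item[(ii)] Secondly, for every $0<\rho<1$ and every $L$ with $L+1>1/R^*$, we have (Theorem \ref{thm:avg})
$$\frac{\rho(1-b\rho)(1-b+b\rho)}{L+1}\leq R^*-\overline R_L(\rho,b)\leq\frac1{L+1}.$$
The right inequality is the usual random coding bound, and the left one is new.
\end{itemize}

Result (i) is the main one. Its proof builds a bad list one codeword at a time. We start with $L+1$ spheres of radius slightly above $\rho n$, whose centers are close together and which contain many codewords. At each step we move the centers towards a codeword of one sphere, until that codeword is well inside the decoding radius. We then show that the remaining spheres can be shrunk by the length of the move and still contain many codewords. The moves decrease quickly, so the codewords gained earlier are never lost. The two tools are an isoperimetric inequality for matrices and a transversality property of the errors, which is forced by list decodability itself.

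\subsection{Organization}
Section II contains the definitions and the tools. Section III treats ordinary list decoding, and Section IV treats average-radius list decoding. Section V lists the questions that remain.

\section{Preliminary}
\subsection{Rank Metric Codes}
The rank distance between matrices $X,Y$ of the same size is $d_R(X,Y)=\rank(X-Y)$, and $B_R(Y,r)=\{X:d_R(X,Y)\leq r\}$. A rank metric code is a nonempty set $C\subseteq\F_q^{m\times n}$ with $n\leq m$. Its rate is $\frac{\log_q|C|}{mn}$. We write $\col(X)$ and $\row(X)$ for the column space and the row space of $X$. The density of a subset of a finite set is the fraction of the elements that it contains.

\begin{lem}\label{lem:count}
The following estimates hold over every $\F_q$.
\begin{itemize}
\item[(i)] A space of dimension $a$ has between $q^{k(a-k)}$ and $4q^{k(a-k)}$ subspaces of dimension $k\leq a$.
\item[(ii)] Let $0\leq a\leq\min\{k,l\}$. A uniformly random $k\times l$ matrix has rank at most $a$ with probability between $q^{-(k-a)(l-a)}$ and $4q^{-(k-a)(l-a)}$. It has rank exactly $a$ with probability at least $\frac14q^{-(k-a)(l-a)}$.
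\item[(iii)] Let $I$ and $V$ be subspaces of dimensions $k\leq v$ in a space of dimension $a$, one of them fixed and the other uniformly random. Then $\frac14q^{-k(a-v)}\leq\Pr[I\subseteq V]\leq q^{-k(a-v)}$.
\item[(iv)] Draw $w$ vectors independently and uniformly from given cosets of a subspace of dimension at least $w$. Then they are linearly independent with probability at least $1/4$.
\end{itemize}
\end{lem}
These are standard consequences of $\prod_{j\geq1}(1-q^{-j})>1/4$. For the volume of the ball in (ii), see \cite[Lemma 5]{gy}.

Our first tool says that dense sets of matrices come close to each other. The proof uses the classical method of separating two sets by a polynomial in the adjacency operator of a graph \cite{cfm,dh}.

\begin{lem}\label{lem:iso}
{\rm (Isoperimetric Inequality)} Let $t\geq1$ be an integer.
\begin{itemize}
\item[(i)] If $A,A'\subseteq\F_q^{k\times l}$ have densities $\mu,\mu'$, and $d_R(X,X')>t$ for all $X\in A$ and $X'\in A'$, then $\mu\mu'\leq q^{-t(t-1)}$.
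\item[(ii)] If $A_1,\dots,A_h\subseteq\F_q^{k\times l}$ have density at least $\mu$, and $\mu q^{t(t-1)}>h$, then some matrix is within distance $t$ of every $A_i$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Fix a nontrivial additive character $\psi$ of $\F_q$. The characters of $\F_q^{k\times l}$ are $\chi_M(X)=\psi(\sum_{i,j}M_{ij}X_{ij})$. Write the indicator functions of $A$ and $A'$ as $\sum_Mf(M)\chi_M$ and $\sum_Mf'(M)\chi_M$. For independent uniform column vectors $x,y$ we have $\E\chi_M(xy^T)=\Pr[My=0]=q^{-\rank M}$. Let $N_s$ be a sum of $s$ independent copies of $xy^T$, and let $X$ be an independent uniform matrix. For $0\leq s\leq t$,
$$0=\Pr[X\in A,\;X+N_s\in A']=\sum_M\overline{f(M)}f'(M)q^{-s\rank M}.$$
Hence $\sum_M\overline{f(M)}f'(M)p(q^{-\rank M})=0$ for every polynomial $p$ of degree at most $t$. Take
$$p(z)=\prod_{j=1}^t\frac{q^jz-1}{q^j-1}.$$
Then $p(1)=1$, and $p(q^{-i})=0$ for $1\leq i\leq t$. For $i>t$ we have $|p(q^{-i})|\leq\prod_{j=1}^t(q^j-1)^{-1}\leq q^{-t(t-1)/2}$. The term $M=0$ equals $\mu\mu'$. By the Cauchy--Schwarz inequality and Parseval's identity, $\mu\mu'\leq q^{-t(t-1)/2}\sqrt{\mu\mu'}$.

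(ii) By (i), the matrices at distance more than $t$ from $A_i$ have density less than $1/h$. These $h$ sets cannot cover the space.
\end{proof}

For a subspace $W\subseteq\F_q^k$, let $W^w$ be the set of $w\times k$ matrices all of whose rows lie in $W$. We call a coset $Z_0+W^w$ a \emph{flat}. A flat is isometric to $\F_q^{w\times\dim W}$, so Lemma \ref{lem:iso} also holds inside a flat.

Our second tool concerns a family of flats whose directions are well spread. After a shift of small rank, any sufficiently large flat is covered by the family about as often as the whole space is.

\begin{lem}\label{lem:flat}
{\rm (Transversality)} Let $t,w\geq1$, and let $S$ be a nonempty finite set. For $x\in S$, let $\Phi_x=Z_x+W_x^w$ be a flat in $\F_q^{w\times k}$, where $W_x$ has codimension $c$ in $\F_q^k$. Suppose that every subspace $I\subseteq\F_q^k$ of dimension $t$ satisfies
\begin{equation}\label{eq:spread}
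|\{x\in S:I\subseteq W_x\}|\leq\tfrac18q^{t^2-tc}|S|.
\end{equation}
Let $\nu(Z)=|\{x\in S:Z\in\Phi_x\}|$ if $\rank Z=w$, and $\nu(Z)=0$ otherwise. Then for every flat $\Phi=Z_0+W^w$ with $\dim W\geq c+w$, there is a matrix $Z'$ of rank at most $t$ such that
$$\E_{Z\in\Phi}\,\nu(Z+Z')\geq\tfrac1{16}q^{-wc}|S|.$$
\end{lem}
\begin{proof}
Let $\tau_x$ be the codimension of $W+W_x$. Then $W\cap W_x$ has codimension $c-\tau_x$ in $W$. If $\tau_x\geq t$, then $\dim(W\cap W_x)\geq t$. By Lemma \ref{lem:count}(iii), a random $t$-dimensional subspace of $W$ then lies in $W_x$ with probability at least $\frac14q^{t^2-tc}$. Comparing with (\ref{eq:spread}), we see that at most half of the $x$ have $\tau_x\geq t$.

If $\tau_x<t$, then $t$ uniform vectors of $\F_q^k$ span the quotient by $W+W_x$ with probability at least $\prod_{j\geq2}(1-q^{-j})\geq1/2$. So there is a subspace $W'$ of dimension at most $t$ such that $W^+=W+W'$ satisfies $W^++W_x=\F_q^k$ for at least $|S|/4$ indices $x$.

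For such an $x$, a uniform element of $Z_0+(W^+)^w$ lies in $\Phi_x$ with probability $q^{-wc}$. Given that it does, it is uniform on a coset of $(W^+\cap W_x)^w$. Since $\dim(W^+\cap W_x)\geq w$, it then has rank $w$ with probability at least $1/4$. Thus the mean of $\nu$ on $Z_0+(W^+)^w$ is at least $\frac1{16}q^{-wc}|S|$. Finally, a uniform element of this flat can be written as $Z+Z'$, with $Z\in\Phi$ and $Z'\in(W')^w$ uniform and independent. We fix the best value of $Z'$.
\end{proof}

\subsection{List Decoding}
Throughout, $L$ is a positive integer.
\begin{defn}
A code $C\subseteq\F_q^{m\times n}$ is $(\rho,L)$-list decodable if no ball of radius $\rho n$ contains more than $L$ codewords. It is $(\rho,L)$-average-radius list decodable if
$$\sum_{i=0}^Ld_R(X_i,Y)>(L+1)\rho n$$
for every matrix $Y$ and all distinct $X_0,\dots,X_L\in C$.
\end{defn}
The second property implies the first.
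\begin{defn}
Fix $q$. We let $R_L(\rho,b)$ be the supremum of the limiting rates of sequences of $(\rho,L)$-list decodable codes with $n\to\infty$ and $n/m\to b$. We define $\overline R_L(\rho,b)$ in the same way for average-radius list decodable codes.
\end{defn}

Let $r\leq n$ be a nonnegative integer, and let $C$ be $(r/n,L)$-list decodable. The balls of radius $r$ around the codewords cover each matrix at most $L$ times, so Lemma \ref{lem:count}(ii) gives
\begin{equation}\label{eq:pack}
|C|\leq Lq^{(m-r)(n-r)}.
\end{equation}
This is the counting argument of \cite{ding}, and it shows that $R_L(\rho,b)\leq R^*$. We need a local version, in which some rows and columns are ignored.

\begin{prop}\label{prop:local}
Let $C\subseteq\F_q^{m\times n}$ be $(r/n,L)$-list decodable, and put $H=4Lq^{(m-r)(n-r)}$. Let $P\in\F_q^{m'\times m}$ have rank $m'$, let $Q\in\F_q^{n\times n'}$ have rank $n'$, and let $r\leq a\leq\min\{m',n'\}$. Then for every $Y\in\F_q^{m\times n}$,
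$$|\{X\in C:\rank(P(X-Y)Q)=a\}|\leq Hq^{-(m'-a)(n'-a)}.$$
\end{prop}
\begin{proof}
After a change of bases, $PXQ$ is the upper left $m'\times n'$ block of $X$. Let $\Omega$ be the set of matrices $Y'$ with $\rank(P(Y'-Y)Q)=a-r$. By Lemma \ref{lem:count}(ii),
$$|\Omega|\leq4q^{mn-(m'-a+r)(n'-a+r)}.$$
Take a codeword $X$ counted in the statement, and write $P(X-Y)Q=AB$ with $A\in\F_q^{m'\times a}$ and $B\in\F_q^{a\times n'}$. An idempotent matrix is determined by its image and a complement of it, so there are at least $q^{2r(a-r)}$ idempotents $\Pi\in\F_q^{a\times a}$ of rank $r$. The matrices $A\Pi B$ are distinct and have rank $r$, and $AB-A\Pi B$ has rank $a-r$.

Factor $A\Pi B$ as an $m'\times r$ matrix times an $r\times n'$ matrix. Append $m-m'$ arbitrary rows to the first factor and $n-n'$ arbitrary columns to the second. This gives $q^{r(m-m')+r(n-n')}$ distinct matrices $N\in\F_q^{m\times n}$ of rank $r$ with $PNQ=A\Pi B$. Each satisfies $X-N\in\Omega$.

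Hence $X$ is at distance $r$ from at least $q^{2r(a-r)+r(m-m')+r(n-n')}$ elements of $\Omega$. Each element of $\Omega$ is at distance $r$ from at most $L$ codewords. The claim now follows from the identity
$$mn-(m'-a+r)(n'-a+r)-2r(a-r)-r(m-m')-r(n-n')=(m-r)(n-r)-(m'-a)(n'-a).$$
\end{proof}

\section{List Decoding of Arbitrary Rank Metric Codes}
In this section we show that, when $r/n$ tends to a limit in $(1/2,1)$ and $n/m$ to a positive limit, the bound (\ref{eq:pack}) can be improved by a factor $q^{\Omega(mn)}$ for every fixed $L$.

\begin{thm}\label{thm:finite}
Let $n/2<r<n\leq m$ be integers, and put $g=\min\{n-r,\,r-n/2\}$. Every $(r/n,L)$-list decodable code $C\subseteq\F_q^{m\times n}$ satisfies
\begin{equation}\label{eq:main}
|C|\leq2^{14(L+1)}q^{(m-r)(n-r)-t(t-1)}
\end{equation}
for each of the following values of $t$:
\begin{itemize}
\item[(1)] $t=\left\lfloor\dfrac{g}{12(L+1)2^L}\right\rfloor$, provided that $2r\geq m$;
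\item[(2)] $t=\left\lceil\dfrac{16m}{(L+1)K^{2^{L+1}}}\right\rceil$, where $K=\lceil96m/g\rceil$.
\end{itemize}
\end{thm}

We first set up the notation for the proof. Fix $C$, $r$ and $g$ as in the theorem, and let $H$ be as in Proposition \ref{prop:local}. Let $C_0,\dots,C_L$ be disjoint subsets of $C$. For $r\leq a\leq n$, define the sphere $S_i(Y,a)$ and its \emph{load} $\varphi_i(Y,a)$ by
$$S_i(Y,a)=\{X\in C_i:d_R(X,Y)=a\},\qquad\varphi_i(Y,a)=\frac{|S_i(Y,a)|}{Hq^{-(m-a)(n-a)}}.$$
Let $I\subseteq\F_q^m$ be a subspace of dimension $k\leq a-r$, and let $P$ be an $(m-k)\times m$ matrix with kernel $I$. If $X\in S_i(Y,a)$ and $I\subseteq\col(X-Y)$, then $P(X-Y)$ has rank $a-k$. So Proposition \ref{prop:local} gives
\begin{equation}\label{eq:col}
|\{X\in S_i(Y,a):I\subseteq\col(X-Y)\}|\leq Hq^{-(m-a)(n-a)-k(m-a)}.
\end{equation}
For $U\in\F_q^{m\times w}$ of rank $w\leq a-r$, define
$$S_i(Y,a;U)=\{X\in S_i(Y,a):\col(U)\subseteq\col(X-Y)\},\qquad\varphi_i(Y,a;U)=\frac{|S_i(Y,a;U)|}{Hq^{-(m-a)(n-a+w)}}.$$
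Put $\varphi_i(Y,a;U)=0$ if $\rank U<w$. By (\ref{eq:col}), all these loads lie in $[0,1]$. We will repeatedly use the following fact.
\begin{equation}\label{eq:markov}
\mbox{A function with values in $[0,1]$ and mean at least $2\theta$ is at least $\theta$ on a set of density at least $\theta$.}
\end{equation}

One step of the construction is described by three numbers. A codeword at distance $r+u$ is brought to distance at most $r-\sigma$ by a move of rank at most $w$.
\begin{defn}
A triple $(u,\sigma,w)$ of positive integers is admissible if $w\leq g$ and one of the following holds:
\begin{itemize}
\item[(I)] $2r\geq m$ and $w=u+\sigma$;
\item[(II)] $2\sigma m\leq u^2$ and $w=2(u+\sigma)$.
\end{itemize}
\end{defn}
The move will be a product $UZ$ with $U\in\F_q^{m\times w}$ and $Z\in\F_q^{w\times n}$. The next lemma chooses $U$, and the one after it chooses $Z$.

\begin{lem}\label{lem:column}
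Let $(u,\sigma,w)$ be admissible, and let $0\leq j\leq L$. Let the integer $t\geq1$ and the number $0<\theta\leq1$ satisfy
\begin{equation}\label{eq:t}
2^{-10}\theta q^{t(t-1)}>L+1.
\end{equation}
For $j\leq i\leq L$, let $Y_i$ be a matrix and $a_i\leq n$ an integer with $\varphi_i(Y_i,a_i)\geq\theta$. Assume that $a_j=r+u$, and that $a_i\geq r+t+w$ for $i>j$. Then there are $X\in S_j(Y_j,a_j)$ and $U,U_{j+1},\dots,U_L\in\F_q^{m\times w}$ such that
$$\dim(\col(U)\cap\col(X-Y_j))\geq u+\sigma,$$
and such that $\rank(U_i-U)\leq3t$ and $\varphi_i(Y_i,a_i;U_i)\geq\theta/32$ for all $i>j$.
\end{lem}
\begin{proof}
\emph{Case (I).} Take any $X\in S_j(Y_j,a_j)$ and put $W=\col(X-Y_j)$. Let $\Phi$ be the set of $m\times w$ matrices whose columns lie in $W$.

Fix $i>j$. We apply the transpose of Lemma \ref{lem:flat} with $S=S_i(Y_i,a_i)$, $W_x=\col(x-Y_i)$, $Z_x=0$ and $c=m-a_i$. By (\ref{eq:col}), a $t$-dimensional subspace lies in at most $\theta^{-1}q^{-tc}|S|$ of the $W_x$. So (\ref{eq:spread}) follows from (\ref{eq:t}). Also $c+w\leq m-r\leq r\leq\dim W$. The lemma gives a matrix $U_i'$ of rank at most $t$ with
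$$\E_{U\in\Phi}\,\varphi_i(Y_i,a_i;U+U_i')\geq\theta/16.$$
By (\ref{eq:markov}), the set $G_i=\{U\in\Phi:\varphi_i(Y_i,a_i;U+U_i')\geq\theta/32\}$ has density at least $\theta/32$ in $\Phi$.

Let $G_j$ be the set of matrices of rank $w$ in $\Phi$. It has density at least $1/4$, because $w\leq r\leq\dim W$. By Lemma \ref{lem:iso}(ii) and (\ref{eq:t}), there are $U\in G_j$ and $U_i''\in G_i$ with $\rank(U_i''-U)\leq2t$ for all $i>j$. Put $U_i=U_i''+U_i'$. Since $\col(U)$ is a subspace of $W$ of dimension $w=u+\sigma$, all the claims hold.

\emph{Case (II).} Now we work in the whole space $\F_q^{m\times w}$. Fix $i>j$. The columns of a uniform $U$ are independent and lie in a given $a_i$-dimensional space with probability at least $\frac14q^{-w(m-a_i)}$. Hence $\varphi_i(Y_i,a_i;U)$ has mean at least $\theta/4$. So it is at least $\theta/8$ on a set $G_i$ of density at least $\theta/8$.

Put $v=u+\sigma$ and $a=a_j$, so that $w=2v$ and $v\leq a$. Let $G_j$ be the set of $U$ such that $\dim(\col(U)\cap\col(X-Y_j))\geq v$ for some $X\in S_j(Y_j,a)$. We claim that $G_j$ has density at least $2^{-10}\theta$. Once this is shown, Lemma \ref{lem:iso}(ii) gives $U\in G_j$ and $U_i\in G_i$ with $\rank(U_i-U)\leq2t$, and we are done.

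Choose $X\in S_j(Y_j,a)$ uniformly, and then choose a uniform $v$-dimensional subspace $V$ of $\col(X-Y_j)$. Let $I$ be a fixed subspace of dimension $k\leq v$. Applying (\ref{eq:col}) to a subspace of $I$ of dimension $\min\{k,u\}$, and then Lemma \ref{lem:count}(iii), we get
$$\Pr[I\subseteq V]\leq\theta^{-1}q^{-\min\{k,u\}(m-a)}q^{-k(a-v)}\leq\theta^{-1}q^{k^2/2-k(m-v)}.$$
For $k>u$, the last step uses $(k-u)(m-a)\leq\sigma m\leq k^2/2$. Let $V'$ be an independent copy of $V$. A union bound over the $k$-dimensional subspaces of $V'$ gives
$$\Pr[\dim(V\cap V')=k]\leq4q^{k(v-k)}\theta^{-1}q^{k^2/2-k(m-v)}=4\theta^{-1}q^{-k^2/2-k(m-w)}.$$
Let $J$ be a uniform $w$-dimensional subspace of $\F_q^m$, and put $F(J)=\Pr_V[V\subseteq J]$. By Lemma \ref{lem:count}(iii), we have $\E F\geq\frac14q^{-v(m-w)}$ and
$$\E F^2=\Pr[V+V'\subseteq J]\leq\sum_{k=0}^v4\theta^{-1}q^{-k^2/2-k(m-w)}q^{-(2v-k)(m-w)}\leq12\,\theta^{-1}q^{-2v(m-w)}.$$
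Therefore $\Pr[F>0]\geq(\E F)^2/\E F^2\geq\theta/192$. A uniform $U$ has rank $w$ with probability at least $1/4$, and its column space is then distributed as $J$. So $G_j$ has density at least $\theta/768$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:step}
Under the hypotheses of Lemma \ref{lem:column}, there are $X\in C_j$ and $N,N_{j+1},\dots,N_L\in\F_q^{m\times n}$ such that
$$\rank N\leq w,\qquad d_R(X,Y_j+N)\leq r-\sigma,$$
and such that $\rank(N_i-N)\leq5t$ and $\varphi_i(Y_i+N_i,a_i-w)\geq2^{-10}\theta$ for all $i>j$.
\end{lem}
\begin{proof}
Take $X$, $U$ and $U_i$ from Lemma \ref{lem:column}. The space $\col(X-Y_j)$ is the direct sum of its intersection with $\col(U)$ and a complement of dimension at most $r-\sigma$. Splitting each column accordingly, we can write
$$X-Y_j=UZ_0+D,\qquad\rank D\leq r-\sigma.$$
Let $W\subseteq\F_q^n$ be a subspace of dimension $r-\sigma$ containing $\row(D)$, and put $\Phi=Z_0+W^w$. For $Z\in\Phi$, all rows of $X-Y_j-UZ$ lie in $W$. Thus
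\begin{equation}\label{eq:gain}
d_R(X,Y_j+UZ)\leq r-\sigma\quad\mbox{for every }Z\in\Phi.
\end{equation}

Fix $i>j$, and put $a'=a_i-w$, $c=n-a'$ and $S=S_i(Y_i,a_i;U_i)$. Then $U_i$ has rank $w$, and
\begin{equation}\label{eq:size}
|S|\geq\frac{\theta}{32}Hq^{-(m-a_i)c}.
\end{equation}
For $x\in S$, write $x-Y_i=U_iZ_x+D_x$, where $\rank D_x=a'$ and $\col(D_x)\cap\col(U_i)=0$. Put $W_x=\row(D_x)$ and $\Phi_x=Z_x+W_x^w$. If $Z\in\Phi_x$, then the rows of $x-Y_i-U_iZ$ lie in $W_x$, so this matrix has rank at most $a'$. By the triangle inequality its rank is also at least $a'$. Hence
\begin{equation}\label{eq:follow}
x\in S_i(Y_i+U_iZ,a')\quad\mbox{for every }Z\in\Phi_x.
\end{equation}

We check the hypotheses of Lemma \ref{lem:flat}. Let $P$ be an $(m-w)\times m$ matrix with kernel $\col(U_i)$. Then $\row(P(x-Y_i))=W_x$. Given a $t$-dimensional subspace $I\subseteq\F_q^n$, let $Q$ be an $n\times(n-t)$ matrix with left kernel $I$. If $I\subseteq W_x$, then $P(x-Y_i)Q$ has rank $a'-t\geq r$. By Proposition \ref{prop:local}, (\ref{eq:size}) and (\ref{eq:t}), the number of such $x$ is at most
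$$Hq^{-(m-a_i+t)c}\leq32\,\theta^{-1}q^{-tc}|S|\leq\tfrac18q^{t^2-tc}|S|.$$
Moreover, $\sigma\leq w$ and $2w\leq2r-n$, so
\begin{equation}\label{eq:half}
\dim W\geq r-w\geq n-r+w\geq c+w.
\end{equation}
By Lemma \ref{lem:flat}, (\ref{eq:size}) and (\ref{eq:follow}), there is a matrix $Z_i'$ of rank at most $t$ with
$$\E_{Z\in\Phi}\,|S_i(Y_i+U_i(Z+Z_i'),a')|\geq\frac1{16}q^{-wc}|S|\geq\frac{\theta}{512}Hq^{-(m-a')(n-a')}.$$
By (\ref{eq:markov}), the set
$$G_i=\{Z\in\Phi:\varphi_i(Y_i+U_i(Z+Z_i'),a')\geq2^{-10}\theta\}$$
has density at least $2^{-10}\theta$ in $\Phi$.

By Lemma \ref{lem:iso}(ii) and (\ref{eq:t}), there are $Z\in\Phi$ and $Z_i''\in G_i$ with $\rank(Z_i''-Z)\leq t$ for all $i>j$. (If $j=L$, take any $Z\in\Phi$.) Put $Z_i=Z_i''+Z_i'$, $N=UZ$ and $N_i=U_iZ_i$. Then
$$N_i-N=(U_i-U)Z_i+U(Z_i-Z)$$
has rank at most $3t+2t$. The other claims follow from (\ref{eq:gain}) and the definition of $G_i$.
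\end{proof}

Applying this step $L+1$ times gives a bad list.

\begin{prop}\label{prop:iterate}
Let $t\geq1$ be an integer, and let $(u_j,\sigma_j,w_j)$, $0\leq j\leq L$, be admissible triples. Suppose that $\sum_{l=0}^Lw_l\leq g$, and that for every $j$,
\begin{equation}\label{eq:schedule}
u_j\geq t,\qquad\sigma_j\geq5(L+1)t+\sum_{l=j+1}^Lw_l.
\end{equation}
Then (\ref{eq:main}) holds.
\end{prop}
\begin{proof}
Suppose that (\ref{eq:main}) fails. Since $t\leq n-r$, we have $|C|\geq L+1$. Choose disjoint subsets $C_0,\dots,C_L$ of $C$, each of size $M=\lfloor|C|/(L+1)\rfloor\geq|C|/(2L+2)$. Put $\theta_j=2^{-10j}M/(8H)$. For $0\leq j\leq L$,
\begin{equation}\label{eq:theta}
2^{-10}\theta_jq^{t(t-1)}>\frac{2^{4(L+1)}}{64L(L+1)}\geq L+1.
\end{equation}
For $0\leq j\leq i\leq L$, define the radii
$$a_i^{(j)}=r+u_i+\sum_{l=j}^{i-1}w_l.$$
They are at most $r+g\leq n$, because $u_i\leq w_i$. We construct matrices $Y^{(j)}$ and $Y_i^{(j)}$ such that
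\begin{equation}\label{eq:inv}
\varphi_i(Y_i^{(j)},a_i^{(j)})\geq\theta_j\quad\mbox{and}\quad d_R(Y_i^{(j)},Y^{(j)})\leq(5j+1)t\qquad(0\leq j\leq i\leq L).
\end{equation}

By Lemma \ref{lem:count}(ii), the mean of $\varphi_i(Y,a_i^{(0)})$ over all $Y$ is at least $M/(4H)=2\theta_0$. In particular $\theta_0\leq1$. Now (\ref{eq:markov}), (\ref{eq:theta}) and Lemma \ref{lem:iso}(ii) give (\ref{eq:inv}) for $j=0$.

Assume that (\ref{eq:inv}) holds for some $j\leq L$. We have $a_j^{(j)}=r+u_j$, and $a_i^{(j)}\geq r+t+w_j$ for $i>j$. So Lemma \ref{lem:step} applies with the triple $(u_j,\sigma_j,w_j)$ and $\theta=\theta_j$. It gives a codeword $X_j\in C_j$ and matrices $N,N_i$. Put
$$Y^{(j+1)}=Y^{(j)}+N,\qquad Y_i^{(j+1)}=Y_i^{(j)}+N_i\quad(i>j).$$
Then (\ref{eq:inv}) holds for $j+1$, and
$$d_R(Y^{(j+1)},Y^{(j)})\leq w_j,\qquad d_R(X_j,Y^{(j+1)})\leq r-\sigma_j+(5j+1)t.$$

After the last step, the triangle inequality and (\ref{eq:schedule}) give, for every $j$,
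$$d_R(X_j,Y^{(L+1)})\leq r-\sigma_j+(5j+1)t+\sum_{l=j+1}^Lw_l\leq r.$$
The codewords $X_0,\dots,X_L$ are distinct, since the sets $C_j$ are disjoint. This contradicts list decodability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
If $t\leq1$, then (\ref{eq:main}) follows from (\ref{eq:pack}). So let $t\geq2$. It is enough to find triples as in Proposition \ref{prop:iterate}.

(1) Put $T=6(L+1)t$, and take
$$u_j=t,\qquad w_j=2^{L-j}T,\qquad\sigma_j=w_j-t.$$
Then $\sum_lw_l<2^{L+1}T\leq g$, so the triples are admissible of type (I). Also $\sigma_j-\sum_{l>j}w_l=T-t\geq5(L+1)t$.

(2) Put $u_j=(L+1)t\,K^{2^{L+1}-2^j}$ for $0\leq j\leq L+1$. For $0\leq j\leq L$, take
$$\sigma_j=8u_{j+1},\qquad w_j=2(u_j+\sigma_j).$$
We have $u_j^2/u_{j+1}=(L+1)t\,K^{2^{L+1}}\geq16m$, which means that $2\sigma_jm\leq u_j^2$. Since $u_{j+1}\leq u_j/K$ and $K\geq96$, we also have $\sum_{l=j}^Lw_l\leq3u_j$ for $0\leq j\leq L+1$. Together with $u_{j+1}\geq(L+1)t$, this gives (\ref{eq:schedule}). Finally, $t\geq2$ implies $(L+1)t\,K^{2^{L+1}}\leq32m$. Hence $\sum_lw_l\leq3u_0\leq96m/K\leq g$, and the triples are admissible of type (II).
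\end{proof}

The asymptotic form of the bound is as follows.

\begin{thm}\label{thm:asym}
Let $0<b\leq1$ and $1/2<\rho<1$, and put $\gamma=\min\{1-\rho,\rho-\frac12\}$. For every $q$ and every $L\geq1$,
\begin{itemize}
\item[(1)] $R_L(\rho,b)\leq(1-\rho)(1-b\rho)-\dfrac{b\gamma^2}{144(L+1)^24^L}$, provided that $b\rho>1/2$;
\item[(2)] $R_L(\rho,b)\leq(1-\rho)(1-b\rho)-(b\gamma/200)^{2^{L+2}}$.
\end{itemize}
Consequently, if $R_L(\rho,b)\geq(1-\rho)(1-b\rho)-\epsilon$, then $L\geq\log_2\log_2(1/\epsilon)-O_{\rho,b}(1)$ as $\epsilon\to0$. If moreover $b\rho>1/2$, then $L\geq(\frac12-o(1))\log_2(1/\epsilon)$.
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:finite} with $r=\lfloor\rho n\rfloor$, and let $n\to\infty$. Then $g/n\to\gamma$, and by (\ref{eq:main}) the limiting rate is at most $R^*-\liminf t(t-1)/(mn)$.

If $b\rho>1/2$, then $2r\geq m$ for large $n$. For the first value of $t$, the ratio $t(t-1)/(mn)$ tends to $b\gamma^2/(144(L+1)^24^L)$. This proves (1).

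For the second value of $t$, we have $K\leq100/(b\gamma)$ for large $n$. Since $m\geq n$,
$$\liminf\frac{t(t-1)}{mn}\geq\frac{(b\gamma/100)^{2^{L+2}}}{(L+1)^2}\geq(b\gamma/200)^{2^{L+2}}.$$
This proves (2). The last two statements follow by solving for $L$.
\end{proof}

\begin{rem}{\rm
Theorem \ref{thm:finite} also applies when $L$ and $q$ vary with $n$. Let $r=\lfloor\rho n\rfloor$ with $\rho<1$ and $b\rho>1/2$, and suppose that $|C|\geq q^{(m-r)(n-r)}$, so that the rate is at least the capacity. Then (\ref{eq:main}) forces $t(t-1)\leq14(L+1)$ for the first value of $t$. Hence $L\geq\log_2n-O(\log\log n)$, however large the field is.
}\end{rem}

\begin{rem}{\rm
The hypothesis $\rho>1/2$ enters through (\ref{eq:half}). It allows the row spaces of two errors to span $\F_q^n$, which forces the corresponding flats to meet. For $\rho<1/2$, two such flats in general position are disjoint, and our argument gives no bound.
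}\end{rem}

\section{Average-radius List Decoding}
For average-radius list decoding, we determine the order of the optimal list size at every radius. As in \cite{gn,zs}, we look for a center that is unusually close to one codeword, so that $L$ other codewords may be a little farther away. As in \cite{zs}, we find it by counting pairs of codewords. In the rank metric, the pairs are supplied by the projection used in the proof of the Singleton bound.

\begin{prop}\label{prop:avg}
Let $a,e$ be integers with $0\leq a\leq e\leq\min\{2a,n\}$. Let $C\subseteq\F_q^{m\times n}$ be a code with
$$|C|\geq8L\max\{q^{m(n-e)},\;q^{(m-a)(n-a)}\}.$$
Then there are a matrix $Y$ and distinct codewords $X_0,\dots,X_L$ such that $d_R(X_0,Y)\leq e-a$, and $d_R(X_i,Y)\leq a$ for $1\leq i\leq L$.
\end{prop}
\begin{proof}
If some codeword $X_0$ has $L$ other codewords within distance $a$, take $Y=X_0$. So we may assume that at most $L|C|$ ordered pairs of codewords are at distance at most $a$, equal pairs included.

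Let $V\subseteq\F_q^n$ be a uniform subspace of dimension $n-e$. There are $q^{m(n-e)}$ linear maps from $V$ to $\F_q^m$. By the Cauchy--Schwarz inequality, at least $|C|^2q^{-m(n-e)}$ ordered pairs of codewords agree on $V$. A pair at distance $j$ agrees on $V$ with probability at most $q^{-j(n-e)}$, and it never does if $j>e$. Since $L|C|\leq\frac12|C|^2q^{-m(n-e)}$, some $X_0\in C$ satisfies
\begin{equation}\label{eq:pairs}
\sum_{X\in C:\;a<d_R(X,X_0)\leq e}q^{-d_R(X,X_0)(n-e)}\geq\tfrac12|C|q^{-m(n-e)}.
\end{equation}

Put $s=e-a\leq a$ and $Y=X_0+UZ$, where $U\in\F_q^{m\times s}$ and $Z\in\F_q^{s\times n}$ are uniform and independent. Then $d_R(X_0,Y)\leq s$. Fix a codeword $X$ in the sum (\ref{eq:pairs}), and let $j=d_R(X,X_0)$, so that $j>s$.

With probability at least $\frac14q^{-s(n-j)}$, the rows of $Z$ are independent and lie in $\row(X-X_0)$. In that case, extend them by the rows of a matrix $B$ to a basis of this space. Write $X-X_0=A_1Z+A_2B$, where $A_2$ has rank $j-s$. Then
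$$X-Y=(A_1-U)Z+A_2B.$$
So $d_R(X,Y)$ equals $j-s$ plus the rank of $A_1-U$ modulo $\col(A_2)$. The latter is the rank of a uniform $(m-j+s)\times s$ matrix. By Lemma \ref{lem:count}(ii), it is at most $e-j$ with probability at least $q^{-(m-a)(j-a)}$, and then $d_R(X,Y)\leq a$. Now
$$s(n-j)+(m-a)(j-a)=j(n-e)+(m-a)(n-a)-m(n-e)-(m-n)(e-j),$$
and $(m-n)(e-j)\geq0$. Therefore
$$\Pr[d_R(X,Y)\leq a]\geq\tfrac14q^{-j(n-e)}q^{m(n-e)-(m-a)(n-a)}.$$
By (\ref{eq:pairs}), the expected number of codewords other than $X_0$ within distance $a$ of $Y$ is at least $\frac18|C|q^{-(m-a)(n-a)}\geq L$. So some value of $Y$ has the required property.
\end{proof}

\begin{thm}\label{thm:avg}
Let $0<b\leq1$ and $0<\rho<1$, and put $R^*=(1-\rho)(1-b\rho)$. For every $q$ and every $L$ with $L+1>1/R^*$,
$$R^*-\frac1{L+1}\leq\overline R_L(\rho,b)\leq R^*-\frac{\rho(1-b\rho)(1-b+b\rho)}{L+1}.$$
In particular, the least $L$ with $\overline R_L(\rho,b)\geq R^*-\epsilon$ is $\Theta_{\rho,b}(1/\epsilon)$ as $\epsilon\to0$.
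\end{thm}
\begin{proof}
For the lower bound we use the standard union bound, as in \cite{ding,gr}. Fix $0<R<R^*-1/(L+1)$, and draw $M=\lceil q^{Rmn}\rceil$ matrices uniformly and independently. The function $a\mapsto(m-a)(n-a)$ is convex and decreasing on $[0,n]$. Hence the probability that some $L+1$ of the draws have total distance at most $(L+1)\rho n$ from some matrix is at most
$$q^{mn}\left(4(n+1)Mq^{-(m-\rho n)(n-\rho n)}\right)^{L+1},$$
which tends to $0$. When this event does not occur, no matrix is drawn more than $L$ times. We then obtain a $(\rho,L)$-average-radius list decodable code of size at least $M/L$.

Thus $\overline R_L(\rho,b)>0$. For the upper bound, consider a sequence of $(\rho,L)$-average-radius list decodable codes with limiting rate $R>0$. By (\ref{eq:pack}) we have $R<1$. Define $\alpha\in(0,1)$ by $R=(1-\alpha)(1-b\alpha)$. Then $\alpha\leq1-R<2\alpha$. For small $\eta>0$ and large $n$, Proposition \ref{prop:avg} applies with $a=\lceil(\alpha+\eta)n\rceil$ and $e=\lceil(1-R+\eta)n\rceil$. It gives $(L+1)\rho n<e+(L-1)a$. Letting $n\to\infty$ and then $\eta\to0$, we obtain
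\begin{equation}\label{eq:avg}
\rho\leq\frac{(1-R)+(L-1)\alpha}{L+1}=\alpha-\frac{\alpha(1-b+b\alpha)}{L+1}.
\end{equation}
In particular $\alpha>\rho$, and
$$R^*-R=(\alpha-\rho)(1+b-b\rho-b\alpha)\geq\frac{\rho(1-b+b\rho)}{L+1}\,(1-b\rho).$$
\end{proof}

\begin{rem}{\rm
The derivation of (\ref{eq:avg}) is valid for every $L\geq1$ and every sequence of positive rate. For $L=1$ it gives the Singleton bound, and for $L\to\infty$ it gives the capacity. For $b\to0$ it becomes the generalized Singleton bound $\rho\leq\frac L{L+1}(1-R)$. For $b>0$ it is smaller than that bound by $\frac{L-1}{L+1}\,b\alpha(1-\alpha)$.
}\end{rem}

\section{Conclusion}
We have shown that, for matrices of any fixed shape and any radius $1/2<\rho<1$, no family of rank metric codes approaches capacity with a bounded list size. At gap $\epsilon$, the list size is $\Omega(\log(1/\epsilon))$ when $b\rho>1/2$, and $\Omega(\log\log(1/\epsilon))$ in the rest of this range. For average-radius list decoding, the optimal list size is $\Theta(1/\epsilon)$ at every radius.

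Two problems about ordinary list decoding are not settled here.
\begin{itemize}
\item[(1)] Is $R_L(\rho,b)<(1-\rho)(1-b\rho)$ for every $L$ when $\rho\leq1/2$?
\item[(2)] What is the true order of the list size when $\rho>1/2$? Random codes give the upper bound $O(1/\epsilon)$. A first step would be a logarithmic lower bound in the range $1/2<\rho\leq1/(2b)$.
\end{itemize}

\end{document}
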